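# Exact Thresholds for Selecting Tail Dependence in Time-Varying Mixture Copula Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Time-varying mixture copulas are used to decide whether, and when, markets are tail dependent. We determine how weak and how short an episode of tail dependence can be and still be found. The tail-independent part of the mixture, called the bulk, is nonparametric, subject to a known lower bound on its local tail order. For innovations with time-invariant margins, we construct a rank-based procedure that controls false selections under arbitrary copula dynamics. Consider an episode of length $m$ in a sample of size $T$, with $\log(T/m)\gg\log\log T$, during which both components have regular tails and the tail dependence coefficient $\chi$ is small. The procedure finds the episode once $mK(\chi)$ exceeds $\log(T/m)$ by any fixed factor, where $K$ is explicit. Under positivity and anti-concentration conditions on the bulk, this threshold is exact. Below it, no valid test has nontrivial power uniformly over the date of the episode and the bulk outside it, even with known margins. The result holds in every fixed dimension and involves the tail-dependent family only through $\chi$.

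*Key words and phrases:* Copula Selection; Detection Boundary; E-Value; Mixture Copula; Tail Order; Time-Varying Distribution.

## 1. Introduction

Whether markets crash together is a question about one corner of their copula. Mixture copulas turn it into a selection problem: one fits a mixture of families with different tails and asks which receive positive weight (Hu, 2006; Cai and Wang, 2014). Finite mixtures of the Clayton, Gumbel, Frank and Gaussian families are identifiable (Liu, 2026), so this problem is well posed.

Yang, Cai, Hafner and Liu (2022) let the weights and dependence parameters vary with time. They select components by penalized local likelihood, and give an oracle property for fixed weight functions when the parametric mixture is correct. In four stock markets they retain the Clayton copula and discard the Gumbel copula. They read this as lower tail dependence, strongest around crises, without upper tail dependence.

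Two questions lie behind such conclusions. The first is whether a selected component reflects tail dependence, or only a poor fit of the other families. The second is how large a component could have been missed, especially if it was present only briefly. An oracle property for fixed weights in a parametric mixture answers neither.

Related work addresses parts of these questions. Ledford and Tawn (1996) and Draisma et al. (2004) distinguish tail dependence from tail independence in identically distributed samples. Bücher, Jäschke and Wied (2015), Hoga (2018) and Drees (2023) test whether extremal dependence is constant. Tawn (1988) shows that a parametric test of independence against extreme-value dependence has infinite Fisher information, and Battey, McCullagh and Xiang (2024) study infinite information for mixtures of two known distributions. Arias-Castro, Huang and Verzelen (2020) find detection exponents for a Gaussian component added to exact independence. We know of no exact threshold for detecting tail dependence against a nonparametric tail-independent background.

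This paper gives such a threshold, with three results.

1. We construct one rank-based procedure that uses no list of families and no bandwidth. It controls false selections simultaneously over time windows, under any copula dynamics. It requires time-invariant innovation margins, sufficiently accurate residuals, and a known lower bound on the local tail order of the bulk.
2. Suppose the components have regular, locally stable tails during an episode. The procedure finds the episode once an explicit information number exceeds $\log(T/m)$ by a fixed factor, plus a multiple of $\log\log T$.
3. Under two further conditions on the bulk, the leading constant cannot be improved in the minimax sense. This holds for each fixed pair of components.

For example, consider the upper corner of the Clayton–Frank–Gumbel model with a positive Frank weight, and treat the bulk nonparametrically as in Section 3.1. For an episode of length $m=T^\tau$, $0<\tau<1$, the threshold for the tail dependence coefficient is
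$$
\chi^*=4\sqrt{\frac{a(1-\tau)}{\tau m}}, \tag{1.1}
$$
where $a$ is the bulk density at that corner. The factor $\sqrt{\log T}$ that is usually paid for an unknown date is absent.

Several tools are borrowed. Calibration by $\log(T/m)$ and lower bounds from disjoint blocks come from multiscale testing (Dümbgen and Spokoiny, 2001; Chan and Walther, 2013). Testing a convex null by the likelihood ratio against an information projection is the principle of Grünwald, de Heide and Koolen (2024). Our score is the usual likelihood ratio between two hazard rates, applied to the structure variable of Ledford and Tawn (1996). The new steps are the evaluation of the projection for copula mixtures, its adaptive attainment from ranks, and the construction of a least favorable null with exactly uniform margins.

Section 2 presents the model, the procedure and the theorems. Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

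## 2. Time-Varying Mixture Copula Models with a Nonparametric Bulk

### 2.1 Model setup

Fix $N\ge2$ and a filtration $(\mathcal F_i)$. We observe
$$
X_{si}=\mu_{si}+\sigma_{si}\epsilon_{si},\qquad s=1,\dots,N,\quad i=1,\dots,T,
$$
where $\mu_{si}$ and $\sigma_{si}>0$ are $\mathcal F_{i-1}$-measurable and $\epsilon_i=(\epsilon_{1i},\dots,\epsilon_{Ni})$ is $\mathcal F_i$-measurable. Given $\mathcal F_{i-1}$, the vector $\epsilon_i$ has fixed, unknown, continuous margins $F_1,\dots,F_N$ and copula
$$
C_i=(1-\lambda_i)B_i+\lambda_iD_i. \tag{2.1}
$$
Here $B_i$ is the bulk and $D_i$ is the tail-dependent component.

The triple $(\lambda_i,B_i,D_i)$ is $\mathcal F_{i-1}$-measurable. This allows deterministic variation, observation-driven dynamics (Patton, 2006), and latent states included in the filtration (Hafner and Manner, 2012). We treat the lower corner; other corners are obtained by changing signs.

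Put $U_{si}=F_s(\epsilon_{si})$ and $M_i=\max_sU_{si}$. We identify a copula $C$ with its probability measure. Its diagonal $\delta_C(u)=C(u,\dots,u)$ is the distribution function of $M=\max_sU_s$. The diagonal is Lipschitz, and statements about its derivative are understood almost everywhere. The *local tail order* is
$$
h_C(u)=u\delta_C'(u)/\delta_C(u).
$$
Its limit at zero, when it exists, is the tail order of Hua and Joe (2011). The limit is $N$ for the independence copula $\Pi$, and one under tail dependence.

Choose $\kappa_0>1$, $\gamma>0$, $L\ge0$ and $u_0\in(0,1)$ with $Lu_0^\gamma<\min(1,\kappa_0-1)$. Define
$$
g(u)=\kappa_0-Lu^\gamma,\qquad
\mathcal B=\{C:\ u\delta_C'(u)\ge g(u)\delta_C(u)\text{ for }0<u<u_0\}.
$$
We assume throughout that $B_i\in\mathcal B$. The class $\mathcal B$ is convex and restricts only the diagonal near the corner. Integrating its defining inequality gives $\delta_C(u)=O(u^{\kappa_0})$ uniformly over $\mathcal B$, so its members are tail independent.

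**Remark 1.** Some quantitative restriction is necessary. Given any copula, redraw $U_1$ uniformly on $[0,v]$ whenever it falls there. The new copula is within $v$ of the old one in total variation, and its diagonal is at most $u^2/v$ for $u\le v$. Hence a test valid for all tail-independent copulas has power at most its level.

### 2.2 The selection procedure

The procedure has three steps.

*Step 1: Ranks.* Compute residuals $(X_{si}-\hat\mu_{si})/\hat\sigma_{si}$. Let $\hat U_{si}$ be the rank of the residual within series $s$, divided by $T$, and put $\hat M_i=\max_s\hat U_{si}$. Choose a tolerance $\omega_T$ such that, for a fixed $\nu$,
$$
T^{-1/2}\le\omega_T\le T^{-1/2+\nu},\qquad 0<\nu<\nu_0:=\frac{\kappa_0-1}{2(\kappa_0+2\gamma)}. \tag{2.2}
$$
Let $\mathcal E_T$ be the event that $\max_i|\hat M_i^{1/2}-M_i^{1/2}|\le\omega_T$. Section 2.4 gives conditions under which $P(\mathcal E_T)\to1$.

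*Step 2: Scores.* For a function $\Delta$ with $0\le\Delta<g$ on $(0,u_0)$ and $\Delta=0$ elsewhere, define
$$
\varphi_\Delta(u)=\log\Big\{1-\frac{\Delta(u)}{g(u)}\Big\}+\int_u^1\Delta(y)\frac{dy}{y},\qquad 0<u<u_0, \tag{2.3}
$$
and $\varphi_\Delta=0$ on $[u_0,1]$. This score looks for a local tail order that falls short of $g$ by $\Delta$.

In a mixture, the tail order drops towards one below the level $r$ at which the two components contribute equally. For $\vartheta=(r,c,\beta)$, we therefore put $\kappa_\vartheta=\kappa_0+c\,1\{\beta=0\}$ and
$$
\Delta_\vartheta(u)=\Big\{\frac{\kappa_\vartheta-1}{1+(u/r)^{\kappa_\vartheta-1}}-cu^\beta\Big\}_+1\{u<u_0\}.
$$
Note that $\Delta_\vartheta\le\kappa_0-1<g(u_0)$. With $J=\lceil\log T\rceil$, let $\vartheta$ range over
$$
\Theta=\{e^{-j/J}:1\le j\le J^3\}\times\{j/J:1\le j\le J^2\}\times\{0,\gamma\}.
$$
To allow for the error in the ranks, we use
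$$
\varphi_\vartheta^-(u)=\inf\{\varphi_{\Delta_\vartheta}(y):\ 0<y\le1,\ |\sqrt y-\sqrt u|\le\omega_T\}.
$$

*Step 3: Scan.* A *cell* of length $\ell\in\{1,2,4,\dots\}$ is a set $S=\{(j-1)\ell+1,\dots,j\ell\}\subset\{1,\dots,T\}$. A *window* is a union of consecutive cells of one length $\ell$. Fix $\alpha\in(0,1)$. We select the window $S_1\cup\dots\cup S_n$ if
$$
\sum_{j=1}^n\Big\{\max_{\vartheta\in\Theta}\sum_{i\in S_j}\varphi^-_\vartheta(\hat M_i)-\log(2|\Theta|)\Big\}\ \ge\ \log\frac{T\log_2(2T)}{\alpha\ell}. \tag{2.4}
$$

**Theorem 1.** *For every $T\ge2$ and every model of Section 2.1, the following holds with probability at least $1-\alpha-P(\mathcal E_T^c)$: every selected window contains a time $i$ with $C_i\notin\mathcal B$, and hence with $\lambda_i>0$.*

No stationarity, mixing or smoothness of the copula path is required.

### 2.3 The selection threshold

We describe an episode through two fixed copulas $B$ and $D$.

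**(A1)** $\delta_D'(u)\to\chi_D>0$ as $u\downarrow0$.

**(A2)** $\delta_B>0$ on $(0,1]$, and $h_B-g$ has a positive lower bound on $[u_1,u_0]$ for each $u_1\in(0,u_0)$. Moreover, $h_B(u)-g(u)\sim cu^\beta$ as $u\downarrow0$, for some $c>0$ and $\beta\in\{0,\gamma\}$.

The mixture $(1-\lambda)B+\lambda D$ has tail dependence coefficient $\chi=\lambda\chi_D$. The tail order of $B$ is $\kappa=\kappa_0+c\,1\{\beta=0\}$. Thus $\beta=0$ means that the bound $\kappa_0$ is conservative, and $\beta=\gamma$ means that it is attained. In the latter case $h_B(u)=\kappa+O(u^\gamma)$, so $\delta_B(u)\sim au^\kappa$ for some $a>0$.

For small $\chi$, let $r(\chi)$ be the unique solution of $\delta_B(r)=\chi r$ in $(0,u_0)$. Put $K(0)=0$ and
$$
K(\chi)=
\begin{cases}
k\,\chi\,r(\chi), & \beta=0,\ \text{ or }\ \beta=\gamma\text{ and }\kappa>2,\\[6pt]
\dfrac{\gamma}{4a(1+\gamma)}\,\chi^2\log(1/\chi), & \beta=\gamma,\ \kappa=2,\\[10pt]
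\dfrac{ac^2(\kappa+\gamma-1)^2}{\kappa(2-\kappa)(1+\gamma)(\kappa+2\gamma)}\Big\{\dfrac{(\kappa-1)\chi}{ac}\Big\}^{\frac{\kappa+2\gamma}{\kappa+\gamma-1}}, & \beta=\gamma,\ \kappa<2.
\end{cases} \tag{2.5}
$$
Here
$$
k=\frac{\kappa-1}{\kappa}\int_0^{y_*}\Big\{\frac{\kappa-1}{1+\kappa y^{\kappa-1}}-(\kappa-\kappa_0)\Big\}dy,\qquad y_*=\Big(\frac{\kappa_0-1}{\kappa-\kappa_0}\Big)^{1/(\kappa-1)}.
$$
The constant $k$ is positive by Lemma 2 in the Appendix. If $\kappa=\kappa_0>2$, then $y_*=\infty$ and
$$
k=(\kappa-1)\,\kappa^{-\kappa/(\kappa-1)}\frac{\pi}{\sin\{\pi/(\kappa-1)\}}.
$$
The function $K$ is regularly varying at zero. Its index $q$ is $\kappa/(\kappa-1)$ in the first two cases of (2.5), and $(\kappa+2\gamma)/(\kappa+\gamma-1)$ in the third.

An episode is a set $I=\{i_0+1,\dots,i_0+m\}$, with $i_0$ and $m$ depending on $T$. The next conditions concern only times in $I$, and hold uniformly over sample paths.

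**(A3)** $\lambda_{i_0+j}\ge\bar\lambda_Tf(j/m)$ for $1\le j\le m$. Here $\bar\lambda_T\to0$, and $f$ is a fixed function that is continuous on $[0,1]$ and positive on $(0,1)$.

**(A4)** For every sequence $u_T\to0$, uniformly in $i\in I$ and $u\in[1/T,u_T]$,
$$
\frac{\delta_{B_i}(u)}{\delta_B(u)}\to1,\qquad \frac{h_{B_i}(u)-h_B(u)}{u^\beta}\to0,\qquad \frac{\delta_{D_i}(u)}{\delta_D(u)}\to1,\qquad h_{D_i}(u)\to1.
$$

Condition A4 holds if $(B_i,D_i)=(B,D)$ on $I$. It also permits slowly moving dependence parameters.

**Theorem 2.** *Assume A1–A4, and put $\mathcal I_T=mK(\chi_D\bar\lambda_T)\int_0^1f^q$. For every $\eta>0$ there are constants $A,A'>0$ with the following property. If*
$$
\mathcal I_T\ge(1+\eta)\log(T/m)+A\log\log T,
$$
*then, for all large $T$, some selected window lies inside $I$ with probability at least $1-P(\mathcal E_T^c)-e^{-A'\mathcal I_T}$.*

The procedure does not use $B$, $D$, $f$, $m$ or $i_0$. For the converse we add one condition, in two parts.

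**(A5)** $B\ge c_0\Pi$ as measures, for some $c_0>0$. For all $s\ne s'$,
$$
\operatorname*{ess\,sup}_x\,B(u/2<U_{s'}\le u\mid U_s=x)\to0\qquad\text{as }u\downarrow0.
$$

**Theorem 3.** *Assume A1, A2 and A5, and let $T/m\to\infty$. Let $\lambda^{(1)},\dots,\lambda^{(m)}\ge0$ be weights, depending on $T$, such that $\max_j\lambda^{(j)}\to0$ and, for a fixed $\eta\in(0,1)$,*
$$
\sum_{j=1}^mK(\chi_D\lambda^{(j)})\le(1-\eta)\log(T/m).
$$
*Then there are copulas $P_1,\dots,P_m\in\mathcal B$, with $P_j$ within $O(\lambda^{(j)})$ of $B$ in total variation, for which the following holds.*

*Let $\mathbb P_0$ be the law of independent $U_1,\dots,U_T$ with copula $P_j$ at all times $i\equiv j\pmod m$. Obtain $\mathbb P_l$ from $\mathbb P_0$ by using $(1-\lambda^{(j)})B+\lambda^{(j)}D$ at time $(l-1)m+j$, for $j=1,\dots,m$. Let $\mathcal L$ be any set of at least $T/(2m)$ complete blocks $l$. Then every test based on $U_1,\dots,U_T$ satisfies*
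$$
\min_{l\in\mathcal L}\mathbb P_l(\text{reject})\le\mathbb P_0(\text{reject})+o(1).
$$

Call a test *valid* if it has level $\alpha+o(1)$ uniformly over independent sequences with all copulas in $\mathcal B$.

**Corollary 1** (Exact threshold). *Assume A1, A2 and A5. Let the innovations be observed, and take $\omega_T=T^{-1/2+\nu}$. Suppose that $m/\log T\to\infty$ and $\log(T/m)/\log\log T\to\infty$. For $f$ as in A3, define $\lambda_T^*\to0$ by*
$$
mK(\chi_D\lambda_T^*)\int_0^1f^q=\log(T/m). \tag{2.6}
$$
*Consider all models having, at some date, an episode with components $B,D$ and weights $\bar\lambda_Tf(j/m)$, and having copulas in $\mathcal B$ at all other times. Fix $\eta\in(0,1)$.*

*(a) The test that rejects when a window is selected is valid. If $\bar\lambda_T=(1+\eta)\lambda_T^*$, its power tends to one uniformly over these models.*

*(b) If $\bar\lambda_T=(1-\eta)\lambda_T^*$, every valid test has worst-case power at most $\alpha+o(1)$.*

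**Remark 2.** Part (b) applies to tests that know the margins, $B$, $D$, $f$ and $m$. To first order, none of this knowledge helps, and neither does information off the diagonal. Two families with the same tail dependence coefficient are equally hard to detect. The worst case does range over the bulk outside the episode. We make no claim about the problem in which that background is also known.

### 2.4 Practical issues

*A. Ranks and residuals.* The following result controls the event $\mathcal E_T$.

**Proposition 1.** *(a) If the innovations are observed and $\omega_T\ge(2\log T/T)^{1/2}+1/T$, then $P(\mathcal E_T^c)\le2N/T$.*

*(b) Let $\omega_T=T^{-1/2+\nu}$. Suppose that each $F_s$ has a positive density with $\sup_y(1+|y|)F_s'(y)/F_s(y)^{1/2}<\infty$, and that*
$$
\max_{s,i}\Big(\Big|\frac{\sigma_{si}}{\hat\sigma_{si}}-1\Big|+\frac{|\hat\mu_{si}-\mu_{si}|}{\hat\sigma_{si}}\Big)=o_p(\omega_T).
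$$
*Then $P(\mathcal E_T)\to1$.*

The density condition holds for normal and Student margins. The last condition allows the fitted filters to lose a small power of $T$ relative to the parametric rate. It has to be checked for the marginal model in use.

*B. Computation.* The scan needs $O(T\log^5T)$ score evaluations. For each cell length, finding the best window is a maximum-subarray problem.

*C. Choice of $g$.* The function $g$ states what is meant by tail independence, and should be fixed in advance. A smaller $g$ protects against more bulks. Formula (2.5) gives the resulting cost in sensitivity.

## 3. Examples

### 3.1 The Clayton–Frank–Gumbel model

Take $N=2$. Let $\theta_C>0$, $\theta_F\ne0$, $\theta_G>1$ and the relative weights within the bulk be Lipschitz functions of $i/T\in[0,1]$. Consider episodes lying within $o(1/\log T)$ of a fixed rescaled time at which the Frank weight is positive. Parameters below are evaluated at that time. Conditions A1, A2, A4 and A5 are checked in Appendix A.6.

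In the upper corner, the Gumbel copula is the tail-dependent component, with $\chi_D=2-2^{1/\theta_G}$. The bulk consists of Frank and Clayton copulas, with relative weights $w$ and $1-w$. Take $\kappa_0=2$, $\gamma=1$, $L$ larger than all values of $\theta_F$ and $\theta_C$, and $u_0$ small. Then
$$
K(\chi)=\frac{\chi^2\log(1/\chi)}{8a},\qquad a=\frac{w\theta_F}{1-e^{-\theta_F}}+(1-w)(1+\theta_C).
$$
With $f=1$ and $m=T^\tau$, the solution of (2.6) is given to first order by (1.1).

For a time-invariant mixture, Theorem 2 with $m=T$ detects a coefficient equal to a large multiple of $\{\log\log T/(T\log T)\}^{1/2}$. This is $o(T^{-1/2})$, although the null hypothesis is nonparametric. The logarithmic gain that Tawn (1988) found in a parametric model thus survives an unknown bulk.

In the lower corner, the Clayton copula is the tail-dependent component, with $\chi_D=2^{-1/\theta_C}$. Suppose the Gumbel copula has relative weight $w'>0$ in the bulk, so that $\kappa=2^{1/\theta_G}<2$. Take $L=0$, $\kappa_0$ below all values of $2^{1/\theta_G}$, and $u_0$ small. Then
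$$
K(\chi)\sim k\,(w')^{-1/(\kappa-1)}\chi^{\kappa/(\kappa-1)}.
$$
The threshold has the slower order $\{\log(T/m)/m\}^{1-1/\kappa}$. Thus the two corners of the same model can differ in difficulty by a power of $m$.

### 3.2 Gaussian bulks and higher dimensions

A bivariate Gaussian copula with correlation $\rho\in(0,1)$ satisfies A2 with $\beta=0$ and $\kappa=2/(1+\rho)$, provided $\kappa_0<\kappa$ and $u_0$ is small. Theorems 1 and 2 apply to it. It fails the first part of A5, so Theorem 3 does not apply directly. Theorem 3 does apply after adding any fixed weight $\varepsilon>0$ of $\Pi$, which changes $K$ asymptotically by a factor $1+O(\varepsilon)$.

Now let $N\ge3$. Suppose $B$ has a continuous, positive density on $[0,1]^N$ that is differentiable at the origin, with value $a$ there. Take $\kappa_0=N$, $\gamma=1$, $L$ large and $u_0$ small. Then A2 and A5 hold, and
$$
K(\chi)\sim\frac{(N-1)\pi}{\sin\{\pi/(N-1)\}}\,a^{-1/(N-1)}\Big(\frac{\chi}{N}\Big)^{N/(N-1)}.
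$$
The threshold for joint crashes of all $N$ series has order $\{\log(T/m)/m\}^{1-1/N}$.

### 3.3 Smooth weight functions

Let $\lambda_i=\lambda(i/T)$, where $|\lambda(t)-\lambda(t')|\le H|t-t'|^\zeta$ for fixed $H>0$ and $\zeta\in(0,1]$.

**Corollary 2.** *Assume A1, A2 and A5 with $\beta=\gamma$ and $\kappa=2$. Let the innovations be observed, and take $\omega_T=T^{-1/2+\nu}$. Consider all models with such a weight function in which $(B_i,D_i)=(B,D)$ whenever $\lambda_i>0$. Put*
$$
\lambda_T^*=\Big\{\frac{a(1+\gamma)(\zeta+1)(2\zeta+1)H^{1/\zeta}}{\gamma\,\zeta^3\chi_D^2\,T}\Big\}^{\zeta/(2\zeta+1)},
$$
*and fix $\eta\in(0,1)$. Over models with $\max_{[0.1,0.9]}\lambda\ge(1+\eta)\lambda_T^*$, the power of the procedure tends to one uniformly. Over models with $\max_{[0.1,0.9]}\lambda\ge(1-\eta)\lambda_T^*$, every valid test has worst-case power at most $\alpha+o(1)$.*

In Gaussian white noise the corresponding rate is $(\log T/T)^{\zeta/(2\zeta+1)}$ (Lepski and Tsybakov, 2000). Here the logarithm cancels, and the constant is attained without knowledge of $\zeta$ or $H$.

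## 4. Conclusion

A tail-dependent component can be selected without specifying the other families or their dynamics, once a lower bound on their local tail order is fixed. Under the conditions of Corollary 1, equation (2.6) is the exact limit of such selection, and one rank-based scan attains it.

The optimality is first-order. The $\log\log T$ term may be substantial at ordinary sample sizes, and we have not studied finite-sample power. We also leave open the exact constant for bulks that fail A5.

## Appendix: Mathematical Proofs

### A.1 Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *If $C\in\mathcal B$ and $\Delta$ is as in (2.3), then $E_Ce^{\varphi_\Delta(M)}\le1$.*

*Proof.* Put $\Gamma(u)=\int_u^1\Delta(y)\,dy/y$. Wherever $\Delta>0$ we have $\delta_C/u\le\delta_C'/g$. Hence
$$
(\delta_Ce^\Gamma)'=e^\Gamma(\delta_C'-\Delta\delta_C/u)\ge e^{\varphi_\Delta}\delta_C'.
$$
Integration over $[x,1]$ gives $E_C[e^{\varphi_\Delta(M)};M>x]\le1$. Let $x\downarrow0$. ∎

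*Proof of Theorem 1.* Fix a window of $n$ cells of length $\ell$, and one element of $\Theta$ for each cell. Let $\varphi_i$ be the score (2.3) thereby assigned to time $i$. Lemma 1 and successive conditioning give
$$
E\prod_ie^{\varphi_i(M_i)}1\{C_i\in\mathcal B\}\le1,
$$
where the product is over the window. On $\mathcal E_T$ we have $\varphi^-_\vartheta(\hat M_i)\le\varphi_{\Delta_\vartheta}(M_i)$ for all $\vartheta$ and $i$.

Consider the event that $\mathcal E_T$ occurs, all $C_i$ in the window lie in $\mathcal B$, and (2.4) holds with the fixed elements in place of the maxima. By Markov's inequality, its probability is at most
$$
(2|\Theta|)^{-n}\frac{\alpha\ell}{T\log_2(2T)}.
$$
Sum over the $|\Theta|^n$ choices, over $n\ge1$, over at most $T/\ell$ starting cells, and over at most $\log_2(2T)$ lengths. The total is at most $\alpha$. ∎

*Proof of Proposition 1.* For fixed $s$, the $U_{si}$ are independent uniform variables, because each is uniform given the past. Let $G$ be their empirical distribution function.

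The Kullback–Leibler divergence between Bernoulli laws with means $y$ and $u$ is at least $(\sqrt y-\sqrt u)^2$. Chernoff's bound therefore gives $P(|G(u)^{1/2}-u^{1/2}|>x)\le2e^{-Tx^2}$, as in Okamoto (1959). Apply this at $u=(j/T)^2$, $1\le j\le T$, and use monotonicity. With probability at least $1-2/T$,
$$
\sup_u|G(u)^{1/2}-u^{1/2}|\le(2\log T/T)^{1/2}+1/T. \tag{A.1}
$$
A union bound over $s$ proves (a).

For (b), let $e_T$ be the maximum in the statement. The residuals satisfy $|\hat\epsilon_{si}-\epsilon_{si}|\le e_T(1+|\epsilon_{si}|)$. If $e_T\le1/2$, then $1+|\epsilon_{si}|\le2(1+|y|)$ for every $y$ between $\epsilon_{si}$ and $\hat\epsilon_{si}$. Integrating the derivative of $F_s^{1/2}$ gives
$$
\omega':=\max_{s,i}|F_s(\hat\epsilon_{si})^{1/2}-U_{si}^{1/2}|=O(e_T)=o_p(\omega_T).
$$
Now $\hat U_{si}$ lies between $G\{(U_{si}^{1/2}-2\omega')_+^2\}$ and $G\{(U_{si}^{1/2}+2\omega')^2\}$. The claim follows from (A.1). ∎

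### A.2 The function $K$

From now on $\chi=\lambda\chi_D\to0$, $r=r(\chi)$ and $K=K(\chi)$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $g$, $u_0$, $B$ and $D$. Put
$$
z(u)=(u/r)^{\kappa-1},\qquad p(u)=\frac1{1+z(u)},\qquad \Delta^\circ(u)=(\kappa-1)p(u)-cu^\beta .
$$
The function $\Delta^\circ$ decreases from $\kappa_0-1$ and has a unique zero $R$. If $\beta=0$, then $R=y_*r$. If $\beta=\gamma$, then
$$
R/r\to\infty,\qquad R^{\kappa-1+\gamma}\sim(\kappa-1)r^{\kappa-1}/c\sim(\kappa-1)\chi/(ac). \tag{A.2}
$$
In both cases $R\to0$ and $R\gtrsim r$. So there is $c_1>0$ such that $p(2u)\le(1-c_1)p(u)$ for $u\ge R/2$. Using $cR^\beta=(\kappa-1)p(R)$, we obtain
$$
\Delta^\circ\asymp p\ \text{ on }(0,R/2],\qquad -\Delta^\circ(2R)\gtrsim p(R),\qquad u^\beta\lesssim p(u)\ \text{ on }(0,8R]. \tag{A.3}
$$
Let $\Psi(x)=(\kappa_0-x)\log(1-x/\kappa_0)+x$. Then $\Psi(x)\asymp x^2$ on $[0,\kappa_0-1/2]$, and $\Psi(x)\sim x^2/(2\kappa_0)$ at zero.

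**Lemma 2.** *As $\chi\to0$,*
$$
K\sim\chi\int_0^R\frac{\Psi(\Delta^\circ)}{p}\,du\asymp\chi\int_0^{8R}p\,du\gtrsim\chi r, \tag{A.4}
$$
$$
\chi+\chi^2R/K\le K^{2\nu_0+o(1)}. \tag{A.5}
$$

*Proof.* The order relations in (A.4) follow from (A.3) and the monotonicity of $p$. We prove the equivalence in each case of (2.5).

*First case.* Substitute $u=ry$, so that $z=y^{\kappa-1}$, and divide by $\chi r$. For $\beta=0$ the result is
$$
\int_0^{y_*}\Big[(1+\kappa z)\log\frac{1+\kappa z}{\kappa_0(1+z)}+\kappa_0-1-(\kappa-\kappa_0)z\Big]dy.
$$
For $\beta=\gamma$ and $\kappa>2$, the result converges to this expression, since the integrand is dominated by a multiple of $1/(1+y^{\kappa-1})$.

A primitive of $1+\kappa z$ is $y(1+z)$. Integrating by parts, with $Z=Y^{\kappa-1}$, the integral over $(0,Y)$ equals
$$
Y(1+Z)\log\frac{1+\kappa Z}{\kappa_0(1+Z)}+(\kappa_0-1)Y-\frac{(\kappa-\kappa_0)YZ}{\kappa}-\frac{(\kappa-1)^2}{\kappa}\Big(Y-\int_0^Y\frac{dy}{1+\kappa z}\Big).
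$$
At $Y=y_*<\infty$ the logarithm vanishes and $(\kappa-\kappa_0)Z=\kappa_0-1$, which gives $k$. If $\kappa=\kappa_0>2$, the first term is $-(\kappa-1)Y/\kappa+o(1)$ as $Y\to\infty$. The terms linear in $Y$ cancel, and the limit is again $k$.

*Second case.* With the same substitution, fix a large $Y$. The ranges $y\le Y$ and $R/(Yr)\le y\le R/r$ contribute $O(\log Y)$. Between them, the integrand is $1/(4y)$ up to a factor that tends to one as $Y\to\infty$. The expression in (A.4) is therefore asymptotic to $\chi r\log(R/r)/4$. Finally, $r\sim\chi/a$, and (A.2) gives $\log(R/r)\sim\gamma(1+\gamma)^{-1}\log(1/\chi)$.

*Third case.* Substitute $u=Ry$. The ratio $p(Ry)/p(R)$ tends to $y^{1-\kappa}$ and is bounded by a multiple of it. Also $\chi\sim aR^{\kappa-1}p(R)$. By dominated convergence, the expression in (A.4) is asymptotic to
$$
\frac{ac^2R^{\kappa+2\gamma}}{2\kappa}\int_0^1y^{\kappa-1}(y^{1-\kappa}-y^\gamma)^2dy
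=\frac{ac^2R^{\kappa+2\gamma}}{2\kappa}\Big(\frac1{2-\kappa}-\frac2{1+\gamma}+\frac1{\kappa+2\gamma}\Big).
$$
By (A.2), this is asymptotic to (2.5).

For (A.5), note that $\chi=r^{\kappa-1+o(1)}$ and $|\log r|\asymp|\log R|$. Hence $\chi/p(R)=R^{\kappa-1+o(1)}$. By (A.4),
$$
K\gtrsim\chi Rp(R)=R^{\kappa+2\beta+o(1)}.
$$
Consequently,
$$
\chi+\chi^2R/K\lesssim\chi/p(R)\le K^{(\kappa-1)/(\kappa+2\beta)+o(1)}.
$$
The exponent $(\kappa-1)/(\kappa+2\beta)$ is at least $2\nu_0$. ∎

### A.3 Moments of the scores

We treat two cases together.

- In the *fixed case*, $Q=(1-\lambda)B+\lambda D$ and $v=0$.
- In the *varying case*, $Q=(1-\lambda)B_i+\lambda D_i$ with $B_i,D_i$ as in A4. Here $\lambda\to0$ is a deterministic sequence with $K\ge1/T$, and $v=16\omega_T^2$. All estimates are uniform in $i\in I$ and in the sample path.

In the varying case, (2.2) and (A.5) give
$$
\frac{\chi\omega_T\sqrt R}{K}\le T^{\nu-\nu_0+o(1)},\qquad
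\frac{\chi v}{K}\le T^{2(\nu-\nu_0)+o(1)},\qquad
\frac{v^{\kappa_0}}{K}\lesssim T^{1-\kappa_0+2\kappa_0\nu}. \tag{A.6}
$$
All three exponents are negative. Since $B_i\in\mathcal B$, we have $\delta_Q(u)\lesssim\chi u+u^{\kappa_0}$. Integration by parts and (A.6) then give
$$
E_Q[\log^2M;\,M\le v]+\int_0^v\delta_Q(u)\frac{du}u+\chi v=o(K). \tag{A.7}
$$
In the fixed case (A.7) is trivial.

**Lemma 3.** *In both cases, uniformly on $(v,8R]$,*
$$
\delta_Q(u)=\{1+o(1)\}\frac{\chi u}{p(u)},\qquad g-h_Q=\Delta^\circ+o(p),\qquad \delta_Q'\lesssim\frac\chi p. \tag{A.8}
$$
*Suppose that $\Delta=\{\Delta^\circ+o(p)\}_+$ uniformly on $(0,2R]$, and that $\Delta=0$ beyond $2R$. Then*
$$
|\varphi_\Delta(u)|\lesssim\log\{1+1/z(u)\}1\{u\le2R\},\qquad E_Q\varphi_\Delta(M)\sim K,\qquad E_Q\varphi_\Delta(M)^2\lesssim K.
$$

*Proof.* We first show that, uniformly on $(0,8R]$,
$$
1+\delta_B(u)/(\chi u)=\{1+o(1)\}\{1+z(u)\}. \tag{A.9}
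$$
For $\beta=\gamma$ this follows from $\delta_B(u)\sim au^\kappa$. For $\beta=0$ the ratio $y=u/r$ is bounded, and
$$
\frac{\delta_B(u)}{\chi u}=\exp\int_1^y\{h_B(rx)-1\}\frac{dx}x=y^{\kappa-1+o(1)},
$$
which also gives (A.9).

Together with A1, and with A4 in the varying case, (A.9) gives the first claim of (A.8). It also shows that $p_Q:=\lambda\delta_D/\delta_Q$ equals $\{1+o(1)\}p$, where $B_i,D_i$ replace $B,D$ in the varying case. The identity
$$
g-h_Q=p_Q(h_B-h_D)-(h_B-g) \tag{A.10}
$$
and (A.3) give the second claim. The third follows because $h_Q$ is bounded on this range.

On $(0,2R]$ we have $\Delta\lesssim p$, $\Delta\le\kappa_0-1+o(1)$ and $g\to\kappa_0$. The pointwise bound on $\varphi_\Delta$ now follows from
$$
p\le\log(1+1/z),\qquad\int_u^\infty p(y)\frac{dy}y=\frac{\log\{1+1/z(u)\}}{\kappa-1}.
$$
Also $|\varphi_\Delta(u)|\lesssim\log(1/u)$. Use (A.7) below $v$ and (A.8) above it, and split the integral at $r$. This gives
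$$
E_Q\varphi_\Delta^2\lesssim o(K)+\chi\int_0^{2R}(1+z)\log^2(1+1/z)\,du\lesssim o(K)+\chi r+\chi\int_0^{2R}p\,du\lesssim K.
$$

By Fubini's theorem,
$$
E_Q\varphi_\Delta=\int_0^{2R}\Big\{\delta_Q'\log(1-\Delta/g)+\frac{\delta_Q\Delta}{u}\Big\}du.
$$
The range $(0,v]$ contributes $o(K)$ by (A.7). On $(v,2R]$ we have $h_Q=g-\Delta+o(p)$ wherever $\Delta>0$, and $\Delta=\Delta^\circ_++o(p)$ everywhere. Since $|\Psi'(x)|\lesssim x$,
$$
h_Q\log(1-\Delta/g)+\Delta=\Psi(\Delta^\circ_+)+o(p^2).
$$
Multiply by $\delta_Q/u=\{1+o(1)\}\chi/p$, integrate, and apply (A.4). The part of the integral in (A.4) below $v$ is $O(\chi v)=o(K)$. ∎

### A.4 Proof of Theorem 2

Consider the varying case. Since $K\ge1/T$, we have $\log(1/r)=O(\log T)$. Hence there is $\vartheta=(r',c',\beta)\in\Theta$ with $r'/r\to1$ and $c'\to c$. Write $\varphi=\varphi_{\Delta_\vartheta}$ and
$$
\varphi_*(u)=\inf\{\varphi(y):\ 0<y\le1,\ |\sqrt y-\sqrt u|\le2\omega_T\}.
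$$
On $\mathcal E_T$ we have $\varphi_\vartheta^-(\hat M_i)\ge\varphi_*(M_i)$.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is $t\in(0,1]$, not depending on the sequence $\lambda$, such that for large $T$ and all $\lambda'\in[\lambda,1]$,*
$$
E_{(1-\lambda')B_i+\lambda'D_i}\,e^{-t\varphi_*(M)}\le e^{-t(1-\varepsilon)K}.
$$

*Proof.* The expression in braces defining $\Delta_\vartheta$ is decreasing, and equals $\Delta^\circ+o(p)$ on $(0,2R]$. By (A.3) it is negative at $2R$. So Lemma 3 applies to $\varphi$. Moreover, $\varphi$ is locally absolutely continuous, and differentiation gives $|u\varphi'(u)|\lesssim p(u)1\{u\le2R\}$.

If $u>v$ and $|\sqrt y-\sqrt u|\le2\omega_T$, then $u/4\le y\le9u/4$ and $|\log(y/u)|\le8\omega_T/\sqrt u$. Therefore
$$
0\le\varphi(u)-\varphi_*(u)\lesssim p(u)\,\omega_Tu^{-1/2}1\{u\le8R\}\lesssim1,\qquad u>v.
$$
By (A.8) and (A.6), the $Q$-expectation of this difference over $\{M>v\}$ is $O(\chi\omega_T\sqrt R)=o(K)$. The same holds for its square.

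The function $\varphi$ is bounded below by a constant. So for $u\le v$ we have $0\le\varphi-\varphi_*\lesssim\log(1/u)$, and (A.7) applies. We conclude that
$$
E_Q\varphi_*\sim K,\qquad E_Q\varphi_*^2\lesssim K.
$$
Since $\varphi_*$ is bounded below, Taylor's formula gives, for $0<t\le1$,
$$
E_Qe^{-t\varphi_*}\le1-t\{1+o(1)\}K+O(t^2K).
$$
For small fixed $t$, this proves the claim at $\lambda'=\lambda$.

The expectation is affine in $\lambda'$. At $\lambda'=0$ it is at least $(E_{B_i}e^\varphi)^{-t}\ge1$, by Jensen's inequality and Lemma 1. At $\lambda'=\lambda$ it is below one. It is therefore decreasing in $\lambda'$. ∎

We use the uniform convergence theorem for regularly varying functions of positive index: $K(x\chi)/K(\chi)\to x^q$ uniformly for $x$ in bounded subsets of $[0,\infty)$ (Bingham, Goldie and Teugels, 1987, Theorem 1.5.2).

*Proof of Theorem 2.* Since $\mathcal I_T\to\infty$ and $\bar\lambda_T\to0$, we have $m\to\infty$. Choose $\varepsilon\in(0,1/8)$ with $(1-4\varepsilon)(1+\eta)\ge1$.

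For a small fixed $\varrho>0$, let $\ell$ be the power of two in $(\varrho m/2,\varrho m]$. Let $S_1,\dots,S_n$ be the cells of length $\ell$ contained in $[i_0+\varrho m,\,i_0+(1-\varrho)m]$. They form a window inside $I$, and $n\le2/\varrho$.

Let $f_j$ be the minimum of $f\{(i-i_0)/m\}$ over $i\in S_j$, and put $K_j=K(\chi_D\bar\lambda_Tf_j)$. The $f_j$ are bounded away from zero, so $K_j\ge1/T$ for large $T$. By continuity of $f$, we can fix $\varrho$ so small that, for large $T$,
$$
\sum_j\ell K_j\ge(1-2\varepsilon)\mathcal I_T.
$$

Apply Lemma 4 in cell $S_j$ with $\lambda=\bar\lambda_Tf_j$, and call the resulting function $\varphi_{*j}$. By A3, $\lambda_i\ge\lambda$ throughout that cell. Put $Y=\sum_j\sum_{i\in S_j}\varphi_{*j}(M_i)$. Successive conditioning gives $Ee^{-tY}\le e^{-t(1-3\varepsilon)\mathcal I_T}$, and hence
$$
P\{Y\le(1-4\varepsilon)\mathcal I_T\}\le e^{-t\varepsilon\mathcal I_T}.
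$$

On $\mathcal E_T$, the window is selected if $Y$ is at least
$$
n\log(2|\Theta|)+\log\frac{T\log_2(2T)}{\alpha\ell}.
$$
For large $T$ this is at most $\log(T/m)+A_0\log\log T$, where $A_0$ depends only on $\varrho$. With $A=2A_0$, the hypothesis makes it at most $(1-4\varepsilon)\mathcal I_T$. Take $A'=t\varepsilon$. ∎

### A.5 Proof of Theorem 3

The main step is to find a copula in $\mathcal B$ whose divergence from the mixture is asymptotically $K$.

**Lemma 5.** *Assume A1, A2 and A5, and let $Q=(1-\lambda)B+\lambda D$. For small $\lambda$ there is a copula $P\in\mathcal B$, equivalent to $Q$ and within $O(\lambda)$ of $B$ in total variation, such that*
$$
E_Q\log\frac{dQ}{dP}\sim K,\qquad E_Q\log^2\frac{dQ}{dP}\lesssim K\qquad\text{as }\lambda\to0.
$$

*Proof.* We raise the local tail order of $Q$ to $g$, and then repair the margins away from the corner.

*Step 1: $h_Q\ge g$ on $(2R,u_0)$.* Fix a small $\varepsilon>0$. Choose $u_1\in(0,u_0)$ such that, on $(0,u_1)$,
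$$
\delta_D(u)\le(1+\varepsilon)\chi_Du,\qquad h_B-h_D\le(1+\varepsilon)(\kappa-1),\qquad h_B-g\ge(1-\varepsilon)cu^\beta.
$$
The ratio $\delta_B(u)/u$ increases on $(0,u_0)$. So (A.9) gives $p_Q\le\{1+\varepsilon+o(1)\}p(2R)$ on $(2R,u_1)$. By (A.10), on that interval,
$$
g-h_Q\le(\kappa-1)\big[\{(1+\varepsilon)^2+o(1)\}p(2R)-(1-\varepsilon)p(R)\big].
$$
This is negative for small $\varepsilon$, because $p(2R)\le(1-c_1)p(R)$. On $[u_1,u_0)$ we have $p_Q=O(\lambda)$, while $h_B$ is bounded and $h_B-g$ has a positive lower bound. So (A.10) is negative there as well.

*Step 2: Reweighting.* Put $\Delta=(g-h_Q)_+1\{u<u_0\}$. By Step 1 and (A.8), Lemma 3 applies to $\Delta$. Let $\Gamma(u)=\int_u^1\Delta(y)\,dy/y$ and
$$
w=e^{-\varphi_\Delta},\qquad\text{so that}\qquad w=\frac{h_Q+\Delta}{h_Q}\,e^{-\Gamma}\ \text{ on }(0,u_0).
$$
Then $(\delta_Qe^{-\Gamma})'=w\delta_Q'$. Thus $dP^*=w(M)\,dQ$ defines a probability measure with diagonal $\delta_Qe^{-\Gamma}$. Its local tail order on $(0,u_0)$ is $h_Q+\Delta\ge g$.

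The function $w$ is bounded, so Lemma 3 gives
$$
|1-w(u)|\lesssim p(u)1\{u\le2R\}. \tag{A.11}
$$
By (A.3), $\Delta$ has a positive constant lower bound on $(0,\min(r,R/2))$. Hence there is a constant $c_2>0$ such that
$$
w(u)\le1\qquad\text{for }u\le c_2r. \tag{A.12}
$$

*Step 3: The defect in the margins.* The $s$th margin of $P^*$ has density $1-d_s$, where
$$
d_s(x)=(1-\lambda)E_B\{1-w(M)\mid U_s=x\}+\lambda E_D\{1-w(M)\mid U_s=x\}.
$$
This function vanishes beyond $2R$ and integrates to zero. We claim that
$$
\operatorname*{ess\,sup}_x\{-d_s(x)\}_+\to0,\qquad\int_0^1d_s^2\,dx=o(K). \tag{A.13}
$$
Since $M\ge U_s$, the term involving $D$ is bounded in absolute value by a multiple of $\lambda p(x)1\{x\le2R\}$. It tends to zero uniformly, and its squared integral is $O(\lambda K)$ by (A.4).

For the term involving $B$, put $x_j=2^{1-j}R$ for $j\ge0$, and
$$
b_j(x)=B(x_j/2<M\le x_j\mid U_s=x),\qquad \bar b=\sup_j\operatorname*{ess\,sup}_xb_j(x).
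$$
On the event defining $b_j$, either another coordinate lies in $(x_j/2,x_j]$, or $M=U_s\le2R$. The first possibility is controlled by A5. For the second, $B(M=U_s\in V)\le B(M\in V)$ for every Borel set $V$. Hence $B(M=U_s\mid U_s=x)\le\delta_B'(x)$, which tends to zero with $x$. It follows that $\bar b\to0$.

By (A.11) and (A.12), the negative part of the term involving $B$ is at most a multiple of
$$
\bar b\sum_{j:\,x_j\ge c_2r}p(x_j)=O(\bar b).
$$
This proves the first claim in (A.13).

The absolute value of the same term is at most a multiple of $\sum_jp(x_j)b_j(x)$. For $j'\ge j$ we have $\int b_jb_{j'}\,dx\le\bar b\,\delta_B(x_{j'})$. By (A.9), $p(x_{j'})\delta_B(x_{j'})\lesssim\chi x_{j'}$. The squared integral is therefore at most a multiple of
$$
\bar b\,\chi\sum_jp(x_j)\sum_{j'\ge j}x_{j'}\lesssim\bar b\,\chi\int_0^{2R}p\,du=o(K).
$$
This proves the second claim.

*Step 4: Repairing the margins.* Let
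$$
V_s=\{\mathbf y\in[0,1]^N:\ y_s\le2R,\ y_{s'}>u_0\text{ for all }s'\ne s\}.
$$
For small $\lambda$ these sets are disjoint and lie in $\{M>u_0\}$, where $w=1$. Define
$$
dP=dP^*+(1-u_0)^{1-N}\sum_sd_s(y_s)1_{V_s}(\mathbf y)\,d\mathbf y.
$$
The $s$th correction adds $d_s$ to the $s$th marginal density. It leaves the other margins unchanged, because $\int d_s=0$. So $P$ has uniform margins, and its diagonal agrees with that of $P^*$ on $[0,u_0]$.

By A5, $Q\ge(c_0/2)\Pi$. The total correction therefore has a density $\xi$ with respect to $Q$. On $V_s$, this density has the sign of $d_s$ wherever it is nonzero, and $|\xi|\lesssim|d_s|$. By (A.13), for small $\lambda$,
$$
\xi\ge-\tfrac12,\qquad E_Q\xi=0,\qquad E_Q\xi^2\lesssim\sum_s\int d_s^2\,dx=o(K).
$$
Thus $P$ is a copula in $\mathcal B$, equivalent to $Q$, and
$$
\log(dQ/dP)=\varphi_\Delta(M)-\log(1+\xi).
$$
For $\xi\ge-1/2$ we have $0\le\xi-\log(1+\xi)\le\xi^2$ and $\log^2(1+\xi)\le4\xi^2$. Both moment statements now follow from Lemma 3.

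Finally, the total variation distance from $P$ to $Q$ is at most a multiple of $E_Q|1-w(M)|\lesssim\chi R$. The distance from $Q$ to $B$ is at most $\lambda$. ∎

*Proof of Theorem 3.* Take $P_j$ from Lemma 5 with $\lambda=\lambda^{(j)}$, and $P_j=B$ if $\lambda^{(j)}=0$. Let $n=|\mathcal L|$, so that $\log n\sim\log(T/m)$. Put $\Lambda_l=d\mathbb P_l/d\mathbb P_0$. Under $\mathbb P_0$, the $\Lambda_l$ are independent and identically distributed with mean one.

Under $\mathbb P_l$, the variable $\log\Lambda_l$ is a sum of independent terms. By Lemma 5, its mean is at most $\{1-\eta+o(1)\}\log n$ and its variance is $O(\log n)$. Chebyshev's inequality gives $\mathbb P_l(\Lambda_l>n^{1-\eta/2})\to0$.

Define
$$
\bar\Lambda=\frac1n\sum_{l\in\mathcal L}\Lambda_l,\qquad\tilde\Lambda=\frac1n\sum_{l\in\mathcal L}\Lambda_l1\{\Lambda_l\le n^{1-\eta/2}\}.
$$
Then $E_0(\bar\Lambda-\tilde\Lambda)\to0$ and $\operatorname{Var}_0(\tilde\Lambda)\le n^{-\eta/2}$. Hence $E_0|\bar\Lambda-1|\to0$. The average of the $\mathbb P_l$ therefore approaches $\mathbb P_0$ in total variation, which proves the theorem. ∎

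### A.6 The corollaries and examples

*Proof of Corollary 1.* Validity follows from Theorem 1 and Proposition 1(a). For $\bar\lambda_T=(1\pm\eta)\lambda_T^*$, the uniform convergence theorem gives
$$
\sum_{j=1}^mK\{\chi_D\bar\lambda_Tf(j/m)\}\sim\mathcal I_T\sim(1\pm\eta)^q\log(T/m).
$$
Apply Theorems 2 and 3. The bound in Theorem 2 depends neither on $i_0$ nor on the copulas outside $I$. ∎

*Proof of Corollary 2.* Take $f(x)=1-|2x-1|^\zeta$, for which $\int_0^1f^2=2\zeta^2/\{(\zeta+1)(2\zeta+1)\}$. For fixed $b>0$, put $\bar\lambda_T=b\lambda_T^*$ and $m=\lceil2T(\bar\lambda_T/H)^{1/\zeta}\rceil$. Substitution in (2.5) gives
$$
\mathcal I_T/\log(T/m)\to b^{2+1/\zeta},\qquad\log(T/m)\sim\frac{\log T}{2\zeta+1}.
$$

Suppose $\lambda(t_0)\ge(1+\eta)\lambda_T^*$ at some $t_0\in[0.1,0.9]$. The Hölder condition gives A3 with $b=1+\eta/2$ on an episode centered at $t_0$, since rounding costs only $O(T^{-\zeta})=o(\lambda_T^*)$. The weights are positive on this episode, so A4 holds and Theorem 2 applies.

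For the converse take $b=1-\eta$. The bump $\bar\lambda_Tf$, rescaled to one block and extended by zero, satisfies the Hölder condition. Apply Theorem 3 to the blocks inside $[0.1T,0.9T]$. ∎

*Conditions A1, A2 and A4 in the examples.* The Frank copula is radially symmetric. Its diagonal and the upper-corner diagonal of the Clayton copula are analytic at zero, and equal respectively
$$
\frac{\theta_F}{1-e^{-\theta_F}}u^2\{1-\theta_Fu+O(u^2)\},\qquad(1+\theta_C)u^2\{1-\theta_Cu+O(u^2)\}.
$$
Their local tail orders are $2-\theta u+O(u^2)$, with the respective parameter $\theta$.

The lower-corner Clayton diagonal is $u(2-u^{\theta_C})^{-1/\theta_C}$. With $\kappa_G=2^{1/\theta_G}$, the Gumbel diagonals are $u^{\kappa_G}$ in the lower corner and $2u-1+(1-u)^{\kappa_G}$ in the upper corner. These formulas give A1 and A2. They also give A4, because the expansions are uniform on compact parameter sets and $u^{o(1/\log T)}\to1$ uniformly for $1/T\le u\le1$.

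For the Gaussian copula,
$$
\delta'(u)=2\Phi\big[\{(1-\rho)/(1+\rho)\}^{1/2}\Phi^{-1}(u)\big].
$$
This is regularly varying with index $(1-\rho)/(1+\rho)$, so $h\to2/(1+\rho)$ by Karamata's theorem. For the density in Section 3.2, integration over the faces of $[0,u]^N$ gives $h_B(u)=N-L_Bu+o(u)$ for a constant $L_B$. So A2 holds when $L>L_B$.

*Condition A5 in the examples.* The Frank density is bounded below, which gives the first part in Section 3.1. The second part is preserved under mixing. It holds whenever the density of $(U_s,U_{s'})$ is bounded on $\{U_{s'}\le1/2\}$. This covers bounded densities and the Clayton copula in the upper corner.

It holds for the Gaussian copula because the conditional normal score has a fixed positive variance, and $\Phi^{-1}(u)-\Phi^{-1}(u/2)\to0$.

For the Gumbel copula in the lower corner, put $t=(x^\theta+y^\theta)^{1/\theta}$. The conditional density of $-\log U_2$ at $y$, given $-\log U_1=x$, is
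$$
e^{x-t}(x/t)^{\theta-1}(y/t)^{\theta-1}\{1+(\theta-1)/t\}.
$$
Fix $A>0$ and let $y\to\infty$. If $x>Ay$, this density is at most $A^{1-\theta}\{1+o(1)\}$. If $x\le Ay$, then $t-x\ge\{(A^\theta+1)^{1/\theta}-A\}y\to\infty$. Since $A$ is arbitrary, the density tends to zero uniformly in $x$. Integrating over an interval of length $\log2$ gives the second part of A5.

## References

Arias-Castro, E., Huang, R. and Verzelen, N. (2020). Detection of sparse positive dependence. *Electronic Journal of Statistics,* **14**, 702–730.

Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation.* Cambridge University Press.

Bücher, A., Jäschke, S. and Wied, D. (2015). Nonparametric tests for constant tail dependence with an application to energy and finance. *Journal of Econometrics,* **187**, 154–168.

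Cai, Z. and Wang, X. (2014). Selection of mixed copula model via penalized likelihood. *Journal of the American Statistical Association,* **109**, 788–801.

Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica,* **23**, 409–428.

Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli,* **10**, 251–280.

Drees, H. (2023). Statistical inference on a changing extreme value dependence structure. *Annals of Statistics,* **51**, 1824–1849.

Dümbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics,* **29**, 124–152.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society, Ser. B,* **86**, 1091–1128.

Hafner, C.M. and Manner, H. (2012). Dynamic stochastic copula models: estimation, inference and applications. *Journal of Applied Econometrics,* **27**, 269–295.

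Hoga, Y. (2018). A structural break test for extremal dependence in β-mixing random vectors. *Biometrika,* **105**, 627–643.

Hu, L. (2006). Dependence patterns across financial markets: A mixed copula approach. *Applied Financial Economics,* **16**, 717–729.

Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. *Journal of Multivariate Analysis,* **102**, 1454–1471.

Ledford, A.W. and Tawn, J.A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika,* **83**, 169–187.

Lepski, O.V. and Tsybakov, A.B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields,* **117**, 17–48.

Liu, Y. (2026). Bayesian heterogeneous copula mixtures with nonparametric margins: consistency, identifiability and tail asymmetry in physical fitness data. arXiv:2610.08317.

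Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics,* **10**, 29–35.

Patton, A.J. (2006). Modelling asymmetric exchange rate dependence. *International Economic Review,* **47**, 527–556.

Tawn, J.A. (1988). Bivariate extreme value theory: models and estimation. *Biometrika,* **75**, 397–415.

Yang, B., Cai, Z., Hafner, C.M. and Liu, G. (2022). Time-varying mixture copula models with copula selection. *Statistica Sinica,* **32**. doi:10.5705/ss.202020.0005.
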